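# A SHORT PROOF OF OPTIMAL RATES FOR OBJECTIVE PERTURBATION WITH A NONSMOOTH L1-NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convolution-then-Objective Perturbation (C-OP) is an algorithm of Chen & Chua (2025) for differentially private linear learning with an implicit $\ell_1$-norm in the loss. Their main theorem bounds its excess generalization risk by $8\sqrt2\,CR\big(\frac1{\sqrt n}+\frac{\sqrt{d\ln(1/\delta)}}{n\varepsilon}\big)$. We give a self-contained proof of about one page, with the same algorithm, parameters, model assumptions and constant. It uses one extra sample, one identity for absolute values, and the AM–GM inequality. The printed range of $(\varepsilon,\delta)$ needs two corrections, both already required by the original argument: a factor $\ln n$ must be $\ln^2 n$, and a degenerate regime must be excluded. Counterexamples show that the statement is false if either correction is omitted.

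## 1 INTRODUCTION

Objective Perturbation (OP) makes a convex learning problem differentially private (DP) by adding a random linear term to the regularized empirical risk (Chaudhuri et al., 2011; Kifer et al., 2012). For smooth linear models, it attains the optimal excess generalization risk (Bassily et al., 2019). A nonsmooth loss can be smoothed first, but privacy limits how small the bandwidth may be, and the approximation error may then dominate the risk.

Chen & Chua (2025) overcome this obstacle when the nonsmoothness comes from an $\ell_1$-norm and the data rarely place the optimum near a kink. The proof of their Theorem 4.5 splits the risk into three terms. The sampling error is handled by a stability estimate and a cited generalization lemma. The empirical error is handled by comparison with a further, noiseless minimizer. For the approximation error, they determine the set on which a symmetrized integrand is positive, integrate over it to get a pointwise bound, and split the data distribution at a threshold. (Statement and equation numbers refer to the review version of their paper.)

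**Our contributions.** We replace this argument with two short lemmas.

- Lemma 3.1 absorbs the privacy noise into the center of the ridge penalty. One comparison with a minimizer that sees an extra sample then bounds the population risk directly. No separate empirical analysis or generalization lemma is needed.
- Lemma 4.2 averages over the data before averaging over the kernel. The distributional assumption then applies at once, so the integration set, the pointwise tail bound and the threshold all disappear.

The theorem follows by substituting the parameters. Its proof consists of Eqs. (1) and (3) and Appendices A.1, B.1 and B.2. The remaining results only explain the corrections to the printed statement.

**Related works.** The only earlier proof we know is that of Chen & Chua (2025). We keep two of their ideas: exploiting symmetry, and paying the approximation error only at the optimum. The extra-sample argument is the classical leave-one-out analysis of regularized learning (Bousquet & Elisseeff, 2002; Zhang, 2003); see also Shalev-Shwartz & Ben-David (2014, Chapter 13) and Mourtada & Rosasco (2022). For smooth losses, Bassily et al. (2019) and Watkins & Arora (2026) transfer empirical bounds for perturbed objectives to the population, by stability and uniform convergence respectively. Averaging over the data first is customary for bias calculations in smoothed quantile regression (Fernandes et al., 2021). These tools are standard, and our contribution is the shorter route through them.

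## 2 PRELIMINARIES

**Notation.** The dataset $\mathcal D=\{z_i\}_{i=1}^n$ consists of $n\ge2$ independent draws from $\mathbb P$. For a loss $f$, let $F(\theta):=\mathbb E_{z\sim\mathbb P}f(\theta;z)$ have minimizer $\theta^*$ over $\mathbb R^d$. An algorithm $\mathcal A$ with output $\widehat\theta$ has excess generalization risk $\mathcal R(\mathcal A;\mathbb P):=\mathbb E F(\widehat\theta)-F(\theta^*)$. We write $x^+:=\max\{x,0\}$. For privacy parameters $\varepsilon>0$ and $\delta\in(0,1)$, put
$$\rho:=\frac1{\sqrt n}+\frac{\sqrt{d\ln(1/\delta)}}{n\varepsilon},\qquad N:=n\varepsilon^2+d\ln(1/\delta).$$
Note that $\sqrt N\le n\varepsilon\rho$.

**Assumption 2.1** (Implicit $\ell_1$ structure; Assumption 2.3 of Chen & Chua)**.**

1. The loss is $f(\theta;z)=\|A(z)\theta\|_1+h(z^\top\theta)$, with $A(z)\in\mathbb R^{m\times d}$.
2. The function $h$ is convex, $|h'|\le L_h$, and $h(z^\top\theta)$ is $\beta_h$-smooth in $\theta$.
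3. We have $\|\theta^*\|_2\le R$, and every data point satisfies $\|z\|_2\le D$ and $\|A(z)\|_2\le\overline A$.

Set $L:=\sqrt m\,\overline A+DL_h$ and $C:=(m\overline A^2+D^2L_h^2)^{1/2}$, so that $C^2\le L^2\le2C^2$. The symbols $\lesssim$ and $\gtrsim$ hide constants depending on $m,C,R$.

We use one elementary fact. If $g$ is convex, $\alpha>0$, and $u$ minimizes $J=g+\alpha\|\cdot-\xi\|_2^2$, then $2\alpha(\xi-u)$ is a subgradient of $g$ at $u$. Expanding the square gives
$$J(v)\ge J(u)+\alpha\|v-u\|_2^2\qquad\text{for all }v.\tag{1}$$
The same subgradient shows that $\|u-\xi\|_2\le K/(2\alpha)$ when $g$ is $K$-Lipschitz. In particular, all minimizers below are integrable.

## 3 THE ALGORITHM

We recall C-OP with the parameters of Chen & Chua's theorem. A *kernel* is an integrable real random variable $k$ with an even density, and $\mathbf k$ is a vector of $m$ independent copies of $k$. The Gaussian kernel is $k\sim\mathcal N(0,1)$.

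> **Algorithm 1** (C-OP; Chen & Chua, 2025)
>
> **Parameters:** $\sigma^2=8C^2(\ln(1/\delta)+\varepsilon)/\varepsilon^2$ and $\lambda=\sqrt{4C^2/n+d\sigma^2/n^2}\,/R$.
>
> 1. Solve $\lambda=(L/\mu+\beta_h)(m+1)/(n\varepsilon)$ for the bandwidth $\mu>0$.
> 2. Define
> $$f_\mu(\theta;z):=\mathbb E_{\mathbf k}\|A(z)\theta+\mu\mathbf k\|_1+h(z^\top\theta).\tag{2}$$
> 3. Draw $b\sim\mathcal N(0,\sigma^2I_d)$ and return
> $$\widehat\theta:=\arg\min_{\theta\in\mathbb R^d}\ \frac1n\sum_{i=1}^nf_\mu(\theta;z_i)+\lambda\|\theta\|_2^2+\frac{\langle b,\theta\rangle}n.$$

### 3.1 CONVOLUTION SMOOTHING

The function $f_\mu(\cdot;z)$ is an average of convex $L$-Lipschitz functions, so it is convex and $L$-Lipschitz. Write $F_\mu(\theta):=\mathbb E_zf_\mu(\theta;z)$.

Since $|x+y|+|x-y|=2\max\{|x|,|y|\}$ and $k$ is symmetric,
$$\mathbb E_k|x+\mu k|-|x|=\mathbb E_k\big(\mu|k|-|x|\big)^+\qquad\text{for all }x\in\mathbb R.\tag{3}$$
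Applying this to each coordinate gives $F\le F_\mu$.

### 3.2 A PRELIMINARY RESULT

Completing the square turns the last two terms in Step 3 into $\lambda\|\theta-\xi\|_2^2$ plus a constant, where $\xi:=-b/(2n\lambda)$. The noise therefore only moves the center of the penalty. Its whole cost in the next bound is $\lambda\,\mathbb E\|\xi\|_2^2$.

**Lemma 3.1** (Risk with a Random Center)**.** *Under Assumption 2.1, for every kernel and every $\mu>0$, the output of Steps 2 and 3 satisfies*
$$\mathcal R(\mathcal A;\mathbb P)\le\tfrac54\lambda R^2+\big[F_\mu(\theta^*)-F(\theta^*)\big].$$

## 4 APPROXIMATION ERROR AND OPTIMAL RATES

### 4.1 AVERAGE OVER THE DATA FIRST

By Eq. (3), a coordinate of $A(z)\theta^*$ contributes to the approximation error only when it lies within $\mu|k|$ of zero. For fixed $k$, this is exactly the event controlled by Chen & Chua's assumption.

**Assumption 4.1** (Widespread $A(z)\theta^*$; Assumption 4.4 of Chen & Chua)**.** For some $\tau>0$ and all $0<t\le\tau$,
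$$\Pr\big[\min_j|(A(z)\theta^*)_j|<t\big]\le e^{-1/t^2}.$$

**Lemma 4.2** (Approximation Error at the Optimum)**.** *Under Assumptions 2.1 and 4.1, for every kernel and every $\mu>0$,*
$$F_\mu(\theta^*)-F(\theta^*)\le m\mu\,e^{1/\tau^2}\,\mathbb E\big[|k|\,e^{-1/(\mu k)^2}\big].\tag{4}$$
*For the Gaussian kernel, the right side is at most $2m\mu\,e^{1/\tau^2-1/\mu}$.*

### 4.2 OPTIMAL RATES OF C-OP

**Theorem 4.3** (C-OP Performance)**.** *Let Assumptions 2.1 and 4.1 hold, and put $\Lambda:=\max\{2,\ln\frac m{CR\rho}\}$. If $d\varepsilon\le7N$ and*
$$\sqrt N\ge(m+1)R\Big(\frac{\beta_h}L+\frac1{\tau^2}+\Lambda\Big),\tag{5}$$
*then Step 1 has a solution, and C-OP with the Gaussian kernel satisfies*
$$\mathcal R(\mathcal A;\mathbb P)\le11\,CR\rho\le8\sqrt2\,CR\Big(\frac1{\sqrt n}+\frac{\sqrt{d\ln(1/\delta)}}{n\varepsilon}\Big).$$

Because $\rho\ge n^{-1/2}$, we have $\Lambda\lesssim\ln n$. So condition (5) holds when $d\ln(1/\delta)\gtrsim\max\{\beta_h^2,m^2/\tau^4\}$ and either
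$$\text{(i)}\ \ d\ln(1/\delta)\gtrsim m^2\ln^2n\qquad\text{or}\qquad\text{(ii)}\ \ n\varepsilon^2\gtrsim m^2\ln^2n.\tag{6}$$
These are the two cases of Chen & Chua's Theorem 4.5, with the conditions on $\delta$ written in logarithmic form. There are two differences from the printed statement.

**The square on the logarithm.** The printed cases have $\ln n$ where (6) has $\ln^2n$. Their proof requires the square: up to constants, (5) is the condition they derive just before their Eq. (30), and the square appears in that equation. It is lost in the verification that follows. If their $\lesssim$ is read as hiding logarithms in these conditions, this difference vanishes.

**The condition $d\varepsilon\le7N$.** It holds whenever $\varepsilon\le7\ln(1/\delta)$ or $d\le7n\varepsilon$. The original proof tacitly assumes more, since the last inequality of its Appendix A.5 is equivalent to $2d\le n\varepsilon$.

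### 4.3 BOTH CORRECTIONS ARE NECESSARY

**Proposition 4.4** (Counterexamples)**.** *For C-OP with the Gaussian kernel, there are instances satisfying Assumptions 2.1 and 4.1 with the following properties.*

1. *One fixed instance with $d=m=1$ has $\mathcal R(\mathcal A;\mathbb P)=\Omega(n^{-1/4})$ whenever $n\varepsilon^2=\ln(1/\delta)$, $N\to\infty$ and $N=o(\ln^2n)$.*
2. *A family indexed by $d$, with $m,C,R,\beta_h,\tau$ fixed, has $\liminf_{d\to\infty}\mathcal R(\mathcal A;\mathbb P)\ge c$ when $\varepsilon=1$ and $d\ln(1/\delta)=n$. Here $c>0$ does not depend on $n$.*

In both parts $\rho=2/\sqrt n$, so the claimed rate fails for large $n$. Part 1 with $N=(\ln n)^{3/2}$ eventually meets $d\varepsilon\le7N$ and both printed cases, whatever their hidden constants. Thus $\ln^2n$ is the right order in (6). Part 2 meets the printed cases and also (5) for large $n$, so the condition on $d\varepsilon$ cannot be dropped.

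### 4.4 BOUNDED KERNELS AND MOREAU ENVELOPE

The square in (6) comes from the Gaussian tail. With a bounded kernel, the same proof gives the printed logarithm.

**Corollary 4.5** (Bounded Kernels)**.** *For a kernel with $|k|\le1$, Theorem 4.3 holds with $1/\tau^2+\Lambda$ in (5) replaced by its square root. In particular, $\ln n$ suffices in (6).*

For $k$ uniform on $[-1,1]$, Eq. (3) gives
$$\mathbb E|x+\mu k|=\frac\mu2+\min_u\Big\{|u|+\frac{(x-u)^2}{2\mu}\Big\}.$$
This link between the two smoothing methods is known; see Laguel et al. (2022, Proposition 7). An additive constant does not move a minimizer, so the corollary also covers smoothing the $\ell_1$-norm by its standard Moreau envelope.

## 5 CONCLUSION

**Limitations.** Like the theorem it reproves, Theorem 4.3 concerns risk only. The privacy guarantee of Chen & Chua is a separate result, which we neither use nor extend to other kernels. We also retain Assumption 4.1, which depends on the unknown $\theta^*$.

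The optimal rate of C-OP follows from a leave-one-out bound for a randomly centered ridge penalty and a one-dimensional expectation. The kernel enters the final bound only through that expectation, which determines the power of $\ln n$ in the hypotheses.

## A PROOFS FOR SECTION 3

### A.1 PROOF OF LEMMA 3.1: RISK WITH A RANDOM CENTER

*Proof.* Draw an independent $z_0\sim\mathbb P$ and write $f_i:=f_\mu(\cdot;z_i)$. The output $\widehat\theta$ minimizes
$$J:=\sum_{i=1}^nf_i+n\lambda\|\cdot-\xi\|_2^2,\qquad \xi=-\frac b{2n\lambda}.$$
Let $\widetilde\theta$ minimize $J+f_0$. Adding Eq. (1) for $J$ and for $J+f_0$ gives
$$2n\lambda\|\widehat\theta-\widetilde\theta\|_2^2\le f_0(\widehat\theta)-f_0(\widetilde\theta)\le L\|\widehat\theta-\widetilde\theta\|_2.$$
Hence $f_0(\widehat\theta)-f_0(\widetilde\theta)\le L^2/(2n\lambda)\le C^2/(n\lambda)$.

The point $\widetilde\theta$ is symmetric in $z_0,\dots,z_n$, and the penalty is nonnegative. Therefore
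$$\mathbb Ef_0(\widetilde\theta)=\frac{\mathbb E\sum_{i=0}^nf_i(\widetilde\theta)}{n+1}\le\frac{\mathbb E(J+f_0)(\theta^*)}{n+1}\le F_\mu(\theta^*)+\lambda\,\mathbb E\|\theta^*-\xi\|_2^2.$$
Since $\xi$ is centered, $\mathbb E\|\theta^*-\xi\|_2^2\le R^2+d\sigma^2/(2n\lambda)^2$. Using $F\le F_\mu$ and the independence of $z_0$ and $\widehat\theta$, we obtain
$$\mathbb EF(\widehat\theta)\le\mathbb Ef_0(\widehat\theta)\le F_\mu(\theta^*)+\lambda R^2+\frac1{4\lambda}\Big(\frac{4C^2}n+\frac{d\sigma^2}{n^2}\Big).$$
The last term equals $\lambda R^2/4$ by the choice of $\lambda$. ∎

## B PROOFS FOR SECTION 4

### B.1 PROOF OF LEMMA 4.2: APPROXIMATION ERROR AT THE OPTIMUM

*Proof.* Let $X$ be a coordinate of $A(z)\theta^*$. For every $t>0$,
$$\mathbb E(t-|X|)^+\le t\Pr[|X|<t]\le t\,e^{1/\tau^2-1/t^2}.$$
Indeed, Assumption 4.1 covers $t\le\tau$, and the exponential exceeds $1$ for $t>\tau$. Take $t=\mu|k|$, average over $k$, and sum over the $m$ coordinates. By Eq. (3), this gives (4).

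By AM–GM, $1/(\mu k)^2\ge1/\mu-k^2/4$. For the Gaussian kernel, it follows that
$$\mathbb E\big[|k|e^{-1/(\mu k)^2}\big]\le e^{-1/\mu}\,\mathbb E\big[|k|e^{k^2/4}\big]=\frac4{\sqrt{2\pi}}\,e^{-1/\mu}\le2e^{-1/\mu}.\qquad∎$$

### B.2 PROOF OF THEOREM 4.3: OPTIMAL RATES

*Proof.* By definition, $(n\varepsilon\lambda R)^2=4C^2\big(n\varepsilon^2+2d\ln(1/\delta)+2d\varepsilon\big)$. Since $d\varepsilon\le7N$ and $L\le2C$,
$$L\sqrt N\le n\varepsilon\lambda R\le8C\sqrt N.\tag{7}$$
The upper bound and $\sqrt N\le n\varepsilon\rho$ give $\frac54\lambda R^2\le10\,CR\rho$. The lower bound and (5) show that Step 1 is solved by
$$\frac1\mu=\frac{n\varepsilon\lambda}{(m+1)L}-\frac{\beta_h}L\ge\frac1{\tau^2}+\Lambda\ge2.$$
Lemma 4.2 then gives $F_\mu(\theta^*)-F(\theta^*)\le me^{-\Lambda}\le CR\rho$. By Lemma 3.1, $\mathcal R(\mathcal A;\mathbb P)\le11\,CR\rho$, and $11<8\sqrt2$. ∎

This completes the proof of the main theorem.

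### B.3 PROOF OF PROPOSITION 4.4: COUNTEREXAMPLES

*Proof.* Let $z\in(0,1]$ satisfy $\Pr[z<t]=e^{-1/t^2}$ for $0<t\le1$, with the remaining mass at $1$. Take $A(z)=z$ and
$$h(u)=\ln\cosh u-au,\qquad a:=1+\frac{\mathbb E[z\tanh z]}{\mathbb Ez}.$$
Then $F$ is strictly convex on $\mathbb R$ and smooth on $(0,\infty)$, with $F'(1)=0$ and $F''(1)>0$. So $\theta^*=1$, and both assumptions hold with $R=D=\overline A=\beta_h=\tau=1$ and $L_h=1+a$.

**Part 1.** Here $\varepsilon\to0$, so (7) applies for large $n$. It gives $\sigma/n\le\lambda=O(n^{-1/2})$ and $1/\mu=\Theta(\sqrt N)$. Thus $\mu\to0$ and $1/\mu=o(\ln n)$.

Let $G$ be the derivative of the objective in Step 3 at $\theta_n:=1+n^{-1/8}$. The derivative of $x\mapsto\mathbb E|x+\mu k|$ is $1-2\Pr[\mu k>x]$, so
$$\mathbb EG=F'(\theta_n)+2\lambda\theta_n-2\,\mathbb E\big[z\,\mathbf 1\{\mu k>z\theta_n\}\big].$$
The first two terms are $O(n^{-1/8})$. The indicator equals $1$ on the event $\{\sqrt\mu/2\le z<\sqrt\mu,\ k>2/\sqrt\mu\}$. The subtracted term is therefore at least
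$$\sqrt\mu\,\big(e^{-1/\mu}-e^{-4/\mu}\big)\Pr\big[k>2/\sqrt\mu\big]=e^{-O(1/\mu)}=n^{-o(1)}.$$
Hence $\mathbb EG\le-n^{-1/8}$ for large $n$, while $\operatorname{Var}G\le L^2/n+\sigma^2/n^2=O(1/n)$. By Chebyshev's inequality, $G<0$ with probability tending to $1$. On that event, convexity gives $\widehat\theta>\theta_n$, and so
$$F(\widehat\theta)-F(1)\ge F(\theta_n)-F(1)=\Omega(n^{-1/4}).$$
The excess risk is nonnegative on the complement, which proves the claim.

**Part 2.** Use the data point $(z,w)\in\mathbb R^d$, where $w$ is independent of $z$ and uniform on the unit sphere of $\mathbb R^{d-1}$. Keep $h$, and take $A(z,w)=(z,0,\dots,0)$ and $D=\overline A=\sqrt2$. Continue to write $F$ for the one-dimensional risk above. By Jensen's inequality, the new risk at $\theta$ is at least $F(\theta_1)$, with equality exactly when the other coordinates vanish. Thus $\theta^*=(1,0,\dots,0)$, and both assumptions hold with constants independent of $d$.

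Fix $n$ and let $d\to\infty$. Since $\sigma^2\ge8C^2$, we have $\lambda\ge\sqrt d\,\sigma/n\to\infty$, so Step 1 is eventually solvable. Moreover, $\|\widehat\theta-\xi\|_2\le L/(2\lambda)$ and $\mathbb E\xi_1^2=\sigma^2/(2n\lambda)^2\le1/(4d)$. Hence $\mathbb E|\widehat\theta_1|\to0$. As $F$ is Lipschitz,
$$\liminf_{d\to\infty}\mathcal R(\mathcal A;\mathbb P)\ge F(0)-F(1)>0.\qquad∎$$

### B.4 PROOF OF COROLLARY 4.5: BOUNDED KERNELS

*Proof.* Under the modified condition, the computation in Appendix B.2 gives $1/\mu\ge\sqrt{1/\tau^2+\Lambda}>1$. Since $|k|\le1$, the right side of (4) is at most $m\mu\,e^{1/\tau^2-1/\mu^2}\le me^{-\Lambda}\le CR\rho$. The rest of that proof is unchanged. The last assertion follows from $1/\tau^2\le1+1/\tau^4$ and $\Lambda\lesssim\ln n$. ∎
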